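# The Exact Cost of Acting on Concepts in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that acts on a few concepts, instead of on full states, discards information about which action to take. Gomez, Quijano and Giraldo bounded the resulting regret by the square root of a conditional mutual information $I$. We determine the exact worst case. With returns normalized to $[0,1]$ and discount factor $\gamma$, it is $1-\exp(-I/(1-\gamma))$. This is a special case of a sharp inequality that holds for demonstrators of any quality. We then show that the horizon can be replaced by a span of value functions, which stays bounded in rapidly mixing tasks, again with optimal constants. Finally, for deterministic demonstrators and agents that remember their concepts, we find the exact worst case, which is piecewise linear in $I$.

## 1 Introduction

A driver stops at a red light whatever its size or shade. Sorting observations into a few categories makes behavior cheap to learn and to reuse, but two situations in one category may call for different actions. Artificial agents that compress their states face the same trade-off [2], [3]. Their designers need to know how much reward a given compression can cost.

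Gomez, Quijano and Giraldo [1] measure the damage by the information $I$ that the state carries about the optimal action once the concept and the task are known. Their main theorem bounds the normalized regret by a multiple of $\sqrt I/(1-\gamma)$. Related square-root bounds appear in [4], [5], [6]. Imitation learning offers better rates. Write $J=I/(1-\gamma)$. For deterministic demonstrators, a regret of order $J$ follows from the analysis of Ross and Bagnell [7]. The strongest general result we know is due to Foster, Block and Misra [8], who use the Hellinger distance between trajectories in episodic tasks. In terms of the total Kullback–Leibler divergence $J$, it gives $O(\sqrt{\sigma^2J}+J\log(1/J))$, where $\sigma^2$ is a variance of the demonstrator's advantage. For one-step tasks, Joshi et al. [9, Proposition 1] obtain a linear rate for optimal demonstrators and, up to a logarithm, a rate that depends on the demonstrator's own regret. These results do not identify the exact worst case, and in terms of $I$ the sequential ones all lose a factor of the horizon.

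This paper makes three contributions. First, we find the exact relation between $I$ and the returns of the optimal policy, the demonstrator and the agent (Theorem 1). Second, we prove a sharp bound, linear in $I$ for optimal demonstrators, in which the horizon is replaced by a quantity of at most the order of the mixing time (Theorem 2). Third, we find the exact worst case for deterministic demonstrators when the agent has memory (Theorem 3). The matching lower bounds hold against every policy that sees only concepts (Theorem 4). All proofs are in the Supplementary Material.

## 2 Concept learning and regret

### 2.1 Multi-task learning from a demonstrator

We consider a finite contextual Markov decision process (CMDP) with rewards $r\in[0,1]$ and discount factor $\gamma\in(0,1)$. A context $c$ is drawn once and fixes the rewards, the dynamics and the law of the first state. At each step a classifier draws a concept $s_\phi\sim\phi(s)$. We absorb the context and the concept into the state and write $x=(c,s,s_\phi)$. The initial law is $p_0$, and $Tf(x,a)$ is the expected value of $f$ at the next state.

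The value functions $V^\pi,Q^\pi,V^*,Q^*$ are the usual unnormalized ones. The normalized return and regret of a policy are
$$v(\pi)=(1-\gamma)\,\mathbb E_{p_0}V^\pi,\qquad \rho(\pi)=v^*-v(\pi),$$
where $v^*$ is the optimal return. Let $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$, and define the remaining regret by
$$W^\pi(x)=V^*(x)-V^\pi(x),\qquad W^\pi(x,a)=V^*(x)-Q^\pi(x,a).$$
The Bellman equations give
$$W^\pi(x,a)=\Delta(x,a)+\gamma TW^\pi(x,a),\qquad W^\pi(x)=\sum_a\pi(a|x)W^\pi(x,a).\tag{1}$$
Thus $W^\pi$ is the value function of $\pi$ for the nonnegative cost $\Delta$.

Concepts are learned from a stationary *demonstrator* $\pi_E$, with return $v_E$ and regret $\rho_E$. In [1] the demonstrator is optimal, whereas here it is arbitrary. Let $d(x,a)=(1-\gamma)\sum_t\gamma^t\Pr_{\pi_E}(x_t=x,a_t=a)$. Then $\rho_E=\mathbb E_d\Delta$, and every function $f$ of the state satisfies
$$\mathbb E_d f=(1-\gamma)\,\mathbb E_{p_0}f+\gamma\,\mathbb E_d\,Tf.\tag{2}$$

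### 2.2 Concepts and mutual information

A *concept policy* depends only on $(s_\phi,c)$. A *concept policy with memory* may also use earlier concepts and its own earlier actions. With all laws taken under $d$ and natural logarithms, put
$$I=I(A:S\mid S_\phi,C),\qquad J=\frac I{1-\gamma},\qquad K(\pi)=\mathbb E_d\,\mathcal D_{KL}\big(\pi_E(\cdot|x)\,\|\,\pi(\cdot|x)\big).$$
The *marginal policy* is $\pi_\phi(a|s_\phi,c)=d(a|s_\phi,c)$, extended arbitrarily to unvisited concepts. We use the following identity from [1].

**Lemma 1:** *The minimum of $K$ over concept policies is $I$, and $\pi_\phi$ attains it.*

The main theorem of [1] combines Lemma 1 with the estimate
$$\rho(\pi_\phi)^2\le\frac{2I}{(1-\gamma)^2}\qquad\text{when }\rho_E=0.\tag{3}$$
We read that theorem with normalized returns, since it fails for unnormalized ones (see Section 3.2).

### 2.3 The exact cost of discarded information

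We use the conventions $0\log(0/b)=0$ for $b\ge0$ and $a\log(a/0)=\infty$ for $a>0$.

**Theorem 1:** *Every stationary policy $\pi$ with $K(\pi)<\infty$ satisfies*
$$v_E\log\frac{v_E}{v(\pi)}+\rho_E\log\frac{\rho_E}{\rho(\pi)}\;\le\;\mathbb E_d\Big[V^*(x)\,\mathcal D_{KL}\big(\pi_E(\cdot|x)\,\|\,\pi(\cdot|x)\big)\Big]\;\le\;\frac{K(\pi)}{1-\gamma}.$$
*In particular,*
$$v_E\log\frac{v_E}{v(\pi_\phi)}+\rho_E\log\frac{\rho_E}{\rho(\pi_\phi)}\le J.\tag{4}$$

Every policy splits $v^*$ into a part that it earns and a part that it loses. Theorem 1 bounds the divergence between the demonstrator's split and the agent's. Tracking the reward alone would bound only the binary divergence between $v_E$ and $v(\pi_\phi)$. That gives a regret of order $\sqrt J$ when, for instance, $v_E=v^*=1/2$. The use of Jensen's inequality on a reward-weighted law goes back to Dayan and Hinton [10]. Here it is applied to reward and regret together, which keeps the optimality of the demonstrator in the bound.

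**Corollary 1:** *If the demonstrator is optimal and $v^*>0$, then*
$$v(\pi_\phi)\ge v^*e^{-J/v^*}\qquad\text{and}\qquad\rho(\pi_\phi)\le1-e^{-J}.\tag{5}$$

Since $1-e^{-J}\le\min\{1,J\}$, this implies (3). The bound is linear for small $I$, holds when several actions are optimal, and is never vacuous.

### 2.4 Concepts without the horizon

The factor $1/(1-\gamma)$ in $J$ pays for errors whose effects last forever. To measure how long they really last, define the *spread* of $\pi$ by
$$B(\pi)=\max_c\Big(\max_{x,a}W^\pi(x,a)-\min_{x,a}W^\pi(x,a)\Big),$$
where $x$ ranges over the states of context $c$.

**Lemma 2:** *We always have $B(\pi)\le1/(1-\gamma)$. Suppose that, in every context, the $\tau$-step transition matrix of $\pi$ has rows within total variation $1/2$ of each other. Suppose the same holds for a policy that is optimal at every state. Then $B(\pi)\le4\tau+1$.*

**Theorem 2:** *Let $\pi$ be stationary with $K(\pi)<\infty$, and let $B\ge B(\pi)$ be positive. Then*
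$$\sqrt{\rho(\pi)}\le\sqrt{\rho_E}+\sqrt{B\,K(\pi)}.\tag{6}$$
*If the demonstrator is optimal, then*
$$\rho(\pi)\le B\big(1-e^{-K(\pi)}\big).\tag{7}$$
*In particular, both bounds hold for $\pi_\phi$ with $K(\pi_\phi)=I$.*

The discount factor does not appear. As an illustration, take an optimal demonstrator, $\gamma=0.99$ and $I=10^{-4}$. Then (3) is vacuous and (5) gives a regret of at most $0.01$. If the spread is $5$, then (7) gives $0.0005$.

The performance-difference argument of [11], and its average-reward form [12], also give horizon-free bounds. They control regret by total variation, which for stochastic demonstrators is of order $\sqrt I$. Our proof instead uses a logarithmic test function, in the manner of Donsker and Varadhan [13]. Inequalities of a related type for Markov processes are studied in [14].

### 2.5 Deterministic demonstrators

When optimal actions are unique, the optimal demonstrator is deterministic and more can be said. Let $\Lambda:(0,1]\to[0,\infty)$ be the piecewise linear function through the points $(1/k,\log k)$, $k=1,2,\dots$ It is convex and decreasing, and $\Lambda(u)\ge-\log u$.

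**Lemma 3:** *For every probability vector $p$ with entropy $H(p)$ and all $u_a\in(0,1]$,*
$$H(p)+\sum_ap_a\Lambda(u_a)\ge\Lambda\big(\max_ap_au_a\big).$$

The case $u_a\equiv1$ is the classical relation between entropy and guessing error [15]. Lemma 3 strengthens it to a form that can be iterated along a trajectory.

**Theorem 3:** *If the demonstrator is deterministic, some deterministic concept policy with memory satisfies*
$$v_E-v(\pi)\le1-\Lambda^{-1}(J).\tag{8}$$

This is strictly smaller than $1-e^{-J}$ unless $e^J$ is an integer. For $J\le\log2$ it equals $J/(2\log2)$. In that range the bound also follows, without memory, by combining [7] with the inequality of Hellman and Raviv [16].

### 2.6 Choosing and transferring concepts

**Corollary 2:**

*(a) For every CMDP and every classifier, the least regret of a concept policy equals*
$$\min_{\pi_E}\big(\sqrt{\rho_E}+\sqrt J\big)^2.$$

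*(b) Consider a test CMDP on the same spaces, in which the state occupancy of $\pi_E$ is at most $\kappa$ times its training occupancy. Then the marginal policy from training satisfies (4), (6) and (7) in the test CMDP, with $\kappa I$ in place of $I$. Returns, regrets, optimality and spread refer to the test CMDP.*

*(c) Suppose that the demonstrator is optimal, and that $|Q^*(x,a)-Q^*(x',a)|\le\varepsilon$ whenever $x$ and $x'$ share their concept and context. On each unvisited concept, let $\pi_\phi$ play an action that is optimal at some state of that concept. Then*
$$\rho(\pi_\phi)\le2\varepsilon\,(1-e^{-J}).$$

Part (a) shows that the bound becomes exact on every instance once the demonstrator is optimized too. Part (b) relies on allowing imperfect demonstrators, since a policy that is optimal in training need not be optimal after the rewards change. Part (c) concerns the approximate $Q^*$-abstractions of [3]. It multiplies the classical bound $2\varepsilon$ for greedy policies [17] by (5), so the two abstraction errors enter as a product.

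## 3 Worst-case tasks

### 3.1 Agents

Most of our examples hide the meaning of the actions behind a random key, as in a one-time pad. Let $P$ and $Q$ be stochastic matrices on a finite set of *labels*. Assume that $nQ$ has integer entries, and that $P(i,j)=0$ whenever $Q(i,j)=0$. Let $R(i,j)\in[0,1]$ be a reward.

There is one context and one concept. The actions are the elements of $\mathbb Z_n$. A state is a pair $(i,k)$ of a label and a key $k\in\mathbb Z_n$, and the key is drawn uniformly and afresh at every step. For each $i$, fix a map $f_i$ on $\mathbb Z_n$ that takes each label $j$ as its value exactly $nQ(i,j)$ times. In state $(i,k)$, action $a$ leads to the label $j=f_i(a-k)$ and earns $R(i,j)$. The demonstrator draws $j\sim P(i,\cdot)$ and plays a uniformly chosen action leading to $j$.

**Lemma 4:** *The labels follow $P$ under the demonstrator. They follow $Q$ under every concept policy, with or without memory. The marginal policy is uniform, and*
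$$I=\sum_id(i)\,\mathcal D_{KL}\big(P(i,\cdot)\,\|\,Q(i,\cdot)\big).$$

### 3.2 Results

**Theorem 4:**

*(a) Fix $\gamma$ and numbers $0<v<v^*\le1$ and $0\le v_E\le v^*$, with $v/v^*$ rational. There is an instance with optimal return $v^*$ and demonstrator return $v_E$ in which every concept policy has return $v$ and (4) is an equality. If $v/v^*$ is dyadic, the same returns and the same $J$ are approached as $\gamma\to1$ with only two actions.*

*(b) For every $t\in(0,1)$ there is a sequence of instances with*
$$\frac{\rho_E}{\rho(\pi_\phi)}\to t^2\qquad\text{and}\qquad\frac{B(\pi_\phi)\,I}{\rho(\pi_\phi)}\to(1-t)^2.$$
*There are also instances, with arbitrarily large spread, in which $\pi_\phi$ attains equality in (7) with $B=B(\pi_\phi)$. In all these instances every concept policy has the same regret.*

*(c) For every $\gamma$ and $J\ge0$ there is an instance with a deterministic optimal demonstrator in which every concept policy has regret at least $1-\Lambda^{-1}(J)$.*

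*All three parts also hold for concept policies with memory.*

Take $v_E=v^*=1$ in part (a). Together with Corollary 1, it shows that for optimal demonstrators
$$\sup\big\{\rho(\pi_\phi):\ I(A:S\mid S_\phi,C)\le I\big\}=1-\exp\Big(-\frac I{1-\gamma}\Big),$$
and that no other concept policy has a smaller worst case. Part (b) shows that (6) is asymptotically an equality for every ratio of the two regrets.

Part (a) also explains the normalization in (3). With $v_E=v^*=1$, $v=1/2$ and $\gamma=0.9$, the unnormalized regret is $5$. Its square exceeds $2I/(1-\gamma)^2=20\log2$.

## 4 Discussion

The regret bounds of [8] use a trajectory distance and a variance, which on particular instances can be smaller than the quantities used here. We do not claim to dominate them instance by instance. As functions of the mutual information and the returns, however, no bound improves on Theorem 1.

Theorem 2 also covers tasks about which trajectory distances say nothing. In the example for (7), take $\mu=1/2$ and a small $\lambda$. Long trajectories of the agent and the demonstrator have almost disjoint laws, yet the regret is at most $2\lambda$.

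The spread depends on the agent's policy, and some such dependence is unavoidable. In the same example, $V^*$ is constant and $\Delta\le1$, while $\rho(\pi_\phi)/I$ is arbitrarily large when $\lambda$ and $\mu$ are small and $\gamma$ is near $1$.

Memory cannot be dropped from Theorem 3. Take three successive states with one concept and correct actions $1,1,2$. Three correct choices lead to an absorbing state with reward $1$ and its own concept, and all other rewards are $0$. Any error leads to an absorbing trap. As $\gamma\to1$, we have $v_E\to1$ and $J\to\log(27/4)$. A memoryless policy earns at most $\max_qq^2(1-q)=4/27$, which is less than $\Lambda^{-1}(\log(27/4))$. For deterministic optimal demonstrators and memoryless agents, the worst case therefore lies between $1-\Lambda^{-1}(J)$ and $1-e^{-J}$. We leave its exact value open when $J>\log 2$ and $e^J$ is not an integer.

## 5 Conclusions

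The conditional mutual information of [1] controls regret linearly, and its exact worst-case cost is $1-\exp(-I/(1-\gamma))$. The guarantee extends sharply to imperfect demonstrators. In rapidly mixing tasks it does not deteriorate as the horizon grows.

## References

[1] D. Gomez, N. Quijano, and L. F. Giraldo, "Learning transferable concepts in deep reinforcement learning," arXiv:2005.07870.

[2] L. Li, T. J. Walsh, and M. L. Littman, "Towards a unified theory of state abstraction for MDPs," *ISAIM*, 2006.

[3] D. Abel, D. E. Hershkowitz, and M. L. Littman, "Near optimal behavior via approximate state abstraction," *ICML*, 2016.

[4] D. Abel et al., "State abstraction as compression in apprenticeship learning," *AAAI*, 2019.

[5] K. Asadi, D. Abel, and M. L. Littman, "Learning state abstractions for transfer in continuous control," arXiv:2002.05518.

[6] T. Xu, Z. Li, and Y. Yu, "Error bounds of imitating policies and environments," *NeurIPS*, 2020.

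[7] S. Ross and J. A. Bagnell, "Efficient reductions for imitation learning," *AISTATS*, 2010.

[8] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," arXiv:2407.15007.

[9] N. Joshi et al., "Learning to answer from correct demonstrations," arXiv:2510.15464.

[10] P. Dayan and G. E. Hinton, "Using expectation-maximization for reinforcement learning," *Neural Computation*, vol. 9, 1997.

[11] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[12] Y. Zhang and K. W. Ross, "On-policy deep reinforcement learning for the average-reward criterion," *ICML*, 2021.

[13] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

[14] A. Guillin, C. Léonard, L. Wu, and N. Yao, "Transportation-information inequalities for Markov processes," arXiv:0706.4193.

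[15] M. Feder and N. Merhav, "Relations between entropy and error probability," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[16] M. E. Hellman and J. Raviv, "Probability of error, equivocation, and the Chernoff bound," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[17] S. P. Singh and R. C. Yee, "An upper bound on the loss from approximate optimal-value functions," *Machine Learning*, vol. 16, 1994.

## Supplementary Material

### Proof of Lemma 1

For a concept policy $q$, write $\log(\pi_E/q)=\log(\pi_E/\pi_\phi)+\log(\pi_\phi/q)$ and average under $d$. This gives $K(q)=I+\mathbb E_d\,\mathcal D_{KL}(\pi_\phi\|q)$. ∎

### Proof of Theorem 1 and Corollary 1

Let $\ell(a,b)=a\log(a/b)$. The log-sum inequality states that
$$\ell\Big(\sum_i w_ia_i,\sum_i w_ib_i\Big)\le\sum_i w_i\,\ell(a_i,b_i)$$
for nonnegative $w_i,a_i,b_i$. Use the superscript $E$ for value functions of $\pi_E$, and define
$$G(x)=\ell\big(V^E(x),V^\pi(x)\big)+\ell\big(W^E(x),W^\pi(x)\big),$$
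$$G(x,a)=\ell\big(Q^E(x,a),Q^\pi(x,a)\big)+\ell\big(W^E(x,a),W^\pi(x,a)\big).$$

These functions are finite on the support of $d$. Indeed, $K(\pi)<\infty$ implies that every finite path from that support that is possible under $\pi_E$ is possible under $\pi$. Both $V$ and $W$ are expected discounted sums of nonnegative terms. So if either is positive under $\pi_E$, it is positive under $\pi$, and the same holds for their state-action versions.

*The choice of an action.* Fix $x$ with $d(x)>0$, and let $p=\pi_E(\cdot|x)$ and $q=\pi(\cdot|x)$. The log-sum inequality gives
$$\ell\big(V^E(x),V^\pi(x)\big)\le\sum_{a:\,p_a>0}p_a\Big[Q^E(x,a)\log\frac{p_a}{q_a}+\ell\big(Q^E(x,a),Q^\pi(x,a)\big)\Big].$$
By (1), the same inequality holds with $W$ in place of $V$ and $Q$. Add the two and use $Q^E(x,a)+W^E(x,a)=V^*(x)$, which does not depend on $a$:
$$G(x)\le V^*(x)\,\mathcal D_{KL}(p\|q)+\sum_{a:\,p_a>0}p_a\,G(x,a).\tag{9}$$

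*The transition.* Both policies satisfy $Q=r+\gamma TV$ and $W=\Delta+\gamma TW$, with the same $r$, $\Delta$ and $T$. Since $\ell(r,r)=\ell(\Delta,\Delta)=0$, the log-sum inequality gives
$$G(x,a)\le\gamma\,TG(x,a).\tag{10}$$

*Averaging.* Insert (10) in (9), average under $d$, and apply (2). This yields
$$(1-\gamma)\,\mathbb E_{p_0}G\le\mathbb E_d\big[V^*\,\mathcal D_{KL}(\pi_E\|\pi)\big].$$
By the log-sum inequality once more, the left side is at least $\ell(v_E,v(\pi))+\ell(\rho_E,\rho(\pi))$. The bound $V^*\le1/(1-\gamma)$ and Lemma 1 complete the proof of the theorem.

If $\rho_E=0$, then (4) reads $v^*\log(v^*/v(\pi_\phi))\le J$, which is the first part of (5). The second part follows because $u\mapsto u(1-e^{-J/u})$ is nondecreasing and $v^*\le1$. ∎

### Proof of Lemma 2

The first claim follows from $0\le Q^\pi(x,a)\le V^*(x)\le1/(1-\gamma)$.

For the second, the largest total variation between two rows is submultiplicative under matrix products. So the rows of each $t$-step matrix are within $2^{-\lfloor t/\tau\rfloor}$ of each other. Within a context, $V^*$ and $V^\pi$ therefore each vary by at most $\sum_{t\ge0}2^{-\lfloor t/\tau\rfloor}=2\tau$. Hence $Q^\pi$ varies by at most $2\tau+1$, and $V^*-Q^\pi$ by at most $4\tau+1$. ∎

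### Proof of Theorem 2

Fix a context $c$ of positive probability, and condition $d$ and $p_0$ on it. Identity (2) remains valid. Let $\rho_c$, $\rho_{E,c}$ and $K_c$ be the conditional versions of $\rho(\pi)$, $\rho_E$ and $K(\pi)$. Let $m$ be the minimum of $W^\pi(x,a)$ in this context, and put
$$w(x,a)=\frac{W^\pi(x,a)-m}{B},\qquad\bar w(x)=\sum_a\pi(a|x)\,w(x,a),$$
$$y(x,a)=\gamma\,T\bar w(x,a)+(1-\gamma)\,\mathbb E_{p_0}\bar w.$$
All three functions take values in $[0,1]$. By (1) and $\rho_c=(1-\gamma)\mathbb E_{p_0}W^\pi$,
$$y(x,a)-w(x,a)=\frac{\rho_c-\Delta(x,a)}{B}.\tag{11}$$

For $t\in(0,1)$, let $\Psi(u)=-\log(1-tu)$. On $[0,1]$ this function is convex, with slope between $t$ and $t/(1-t)$. Fix $x$ with $d(x)>0$, and let $p=\pi_E(\cdot|x)$ and $q=\pi(\cdot|x)$. Then
$$1-t\bar w(x)\ge\sum_{a:\,p_a>0}p_a\,\frac{q_a}{p_a}\,\big(1-tw(x,a)\big).$$
Taking logarithms and applying Jensen's inequality gives
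$$\Psi(\bar w(x))\le\mathcal D_{KL}(p\|q)+\sum_ap_a\Psi(w(x,a)).$$
On the other hand, (2) and the convexity of $\Psi$ give $\mathbb E_d\Psi(\bar w)\ge\mathbb E_d\Psi(y)$. Therefore
$$K_c\ge\mathbb E_d\big[\Psi(y)-\Psi(w)\big].\tag{12}$$

By (11) and the mean value theorem, $\Psi(y)-\Psi(w)=\theta(\rho_c-\Delta)/B$ for some $\theta\in[t,t/(1-t)]$ depending on $(x,a)$. Since $\rho_c$ and $\Delta$ are nonnegative, (12) implies
$$BK_c\ge t\rho_c-\frac t{1-t}\,\rho_{E,c}.$$
Averaging over contexts and rearranging, we obtain
$$\rho(\pi)\le\frac{\rho_E}{1-t}+\frac{BK(\pi)}t.$$
The infimum of the right side over $t\in(0,1)$ is $\big(\sqrt{\rho_E}+\sqrt{BK(\pi)}\big)^2$. This proves (6).

If $\rho_E=0$, then $\Delta=0$ on the support of $d$, so $y=w+\rho_c/B$ there. In particular $\rho_c\le B$. Convexity and $\Psi(0)=0$ give $\Psi(y)-\Psi(w)\ge\Psi(\rho_c/B)$. Averaging (12) over contexts and applying Jensen's inequality yields $K(\pi)\ge\Psi(\rho(\pi)/B)$. That is, $t\rho(\pi)\le B(1-e^{-K(\pi)})$. Letting $t\to1$ proves (7). ∎

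### Proof of Lemma 3

Let $\psi$ be the piecewise linear interpolant of $z\log z$ at the nonnegative integers. Then $\psi=0$ on $[0,1]$. For $z\ge1$ we have $\psi(z)=z\Lambda(1/z)$, since both sides are affine between consecutive integers and agree at the integers. Put $g(z)=\psi(z)-z\log z$. This function vanishes at the integers and is concave between them.

We first show that $g$ is subadditive. Between consecutive integers, $g(z)-g(z+1)$ has second derivative $-1/z+1/(z+1)<0$, and it vanishes at both ends. Hence
$$g(z+1)\le g(z)\qquad(z\ge0).\tag{13}$$
Take $z_1=k+\alpha$ and $z_2=l+\beta$, with integers $k,l\ge0$ and $\alpha,\beta\in[0,1)$. Let $h(u)=g(k+l+u)$, which is concave on $[0,1]$ and zero at both ends. By (13), $g(z_1)+g(z_2)\ge h(\alpha)+h(\beta)$. A concave function that vanishes at $0$ is subadditive, so there are two cases.

- If $\alpha+\beta\le1$, then $h(\alpha)+h(\beta)\ge h(\alpha+\beta)=g(z_1+z_2)$.
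- If $\alpha+\beta>1$, apply subadditivity to $u\mapsto h(1-u)$. This gives $h(\alpha)+h(\beta)\ge h(\alpha+\beta-1)=g(z_1+z_2-1)$, which is at least $g(z_1+z_2)$ by (13).

Now discard the indices with $p_a=0$. Put $N=1/\max_ap_au_a\ge1$ and $n_a=Np_a$, so that $\sum_an_a=N$ and $u_a\le\min\{1,1/n_a\}$. Since $\Lambda$ is decreasing and nonnegative, $n_a\Lambda(u_a)\ge\psi(n_a)$. Also $NH(p)=N\log N-\sum_an_a\log n_a$. Therefore
$$N\Big(H(p)+\sum_ap_a\Lambda(u_a)\Big)\ge N\log N+\sum_ag(n_a)\ge N\log N+g(N)=N\Lambda(1/N).\qquad∎$$

### Proof of Theorem 3

Run the demonstrator. Let $h_t$ consist of the context, the concepts up to time $t$, and the actions before time $t$. For a history $h$ of positive probability, let $p_h$ be the conditional law of the next action, and write $h'$ for the next history. Define $u_0=1$, $j_0=0$, and
$$u_{n+1}(h)=\max_ap_h(a)\Big(1-\gamma+\gamma\,\mathbb E[u_n(h')\mid h,a]\Big),$$
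$$j_{n+1}(h)=H(p_h)+\gamma\,\mathbb E[j_n(h')\mid h],$$
where the maximum is over actions with $p_h(a)>0$.

We claim that $j_n\ge\Lambda(u_n)$. This holds for $n=0$. If it holds for $n$, then the convexity of $\Lambda$ and $\Lambda(1)=0$ give
$$\gamma\,\mathbb E[j_n(h')\mid h,a]\ge\Lambda\Big(1-\gamma+\gamma\,\mathbb E[u_n(h')\mid h,a]\Big).$$
Lemma 3 then gives the claim for $n+1$.

Both recursions are $\gamma$-contractions in the supremum norm, so they converge to limits $u$ and $j$. We have $u\ge(1-\gamma)/|\mathcal A|$, and $j\ge\Lambda(u)$ by continuity. Moreover,
$$\mathbb E\,j(h_0)=\sum_t\gamma^tH(A_t\mid h_t)\le\sum_t\gamma^tH(A_t\mid S_{\phi,t},C)\le\frac{H(A\mid S_\phi,C)}{1-\gamma}=J.$$
The second inequality holds because conditioning on a geometrically distributed time index reduces entropy. The last equality holds because the demonstrator is deterministic. By Jensen's inequality, $\Lambda(\mathbb E\,u(h_0))\le J$, so $\mathbb E\,u(h_0)\ge\Lambda^{-1}(J)$.

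Let $\pi(h)$ be a maximizing action in the fixed-point equation for $u$, and define $\pi$ arbitrarily on other histories. Let $\mathcal E_t$ be the event that $A_i=\pi(h_i)$ for all $i\le t$. Unrolling the fixed-point equation gives
$$\mathbb E\,u(h_0)=(1-\gamma)\sum_t\gamma^t\Pr(\mathcal E_t).$$
Couple the runs of $\pi$ and $\pi_E$ so that they coincide until their actions first differ. Their rewards at time $t$ are equal on $\mathcal E_t$ and differ by at most $1$ otherwise. Hence $v_E-v(\pi)\le1-\mathbb E\,u(h_0)\le1-\Lambda^{-1}(J)$. ∎

### Proof of Corollary 2

(a) By (6) with $B=1/(1-\gamma)$, every demonstrator yields a concept policy with regret at most $(\sqrt{\rho_E}+\sqrt J)^2$. Conversely, a best concept policy is itself a demonstrator with $I=0$.

(b) The divergence at each state is nonnegative, so in the test CMDP $K(\pi_\phi)\le\kappa I$. Apply Theorems 1 and 2 there.

(c) Every action $a$ that $\pi_\phi$ plays at $x$ is optimal at some $x'$ with the same concept and context. Hence $\Delta(x,a)\le2\varepsilon$. The case $\varepsilon=0$ follows at once. Otherwise, replace the reward by $1-\min\{1,\Delta/(2\varepsilon)\}$, which leaves $I$ unchanged. The demonstrator now has return $1$, and $\pi_\phi$ has return $1-\rho(\pi_\phi)/(2\varepsilon)$. Apply Corollary 1. ∎

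### Proof of Lemma 4

The first claim holds by construction. For a concept policy, the current key is independent of the label, the past and the chosen action. So $a-k$ is uniform given the past labels, and the next label has law $Q(i,\cdot)$.

The demonstrator has $\pi_E(a|i,k)=P(i,j)/(nQ(i,j))$, where $j=f_i(a-k)$. Averaging over $k$ gives $1/n$, so the marginal policy is uniform. The divergence of $\pi_E(\cdot|i,k)$ from the uniform law is $\mathcal D_{KL}(P(i,\cdot)\|Q(i,\cdot))$, and Lemma 1 gives the formula for $I$. ∎

### Proof of Theorem 4

Write $\mathrm{kl}(\beta\|\alpha)$ for the divergence between Bernoulli laws.

**(a)** Use Lemma 4 with the labels *start*, *good* and *bad*, the last two absorbing. The reward is $1$ when the next label is *good* and $0$ otherwise. The first label is *start* with probability $v^*$ and *bad* otherwise. From *start*, the chain moves to *good* with probability $\alpha=v/v^*$ under $Q$ and $\beta=v_E/v^*$ under $P$, and to *bad* otherwise.

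The three returns are $v^*$, $v_E$ and $v$. Since $d(\textit{start})=(1-\gamma)v^*$, we get $J=v^*\,\mathrm{kl}(\beta\|\alpha)$, which is the left side of (4).

If $\alpha=k/2^m$, replace *start* by the root of a binary tree of depth $m$. Its leaves are absorbing, and $k$ of them are good. Let $Q$ choose each child with probability $1/2$, so that $n=2$. Let $P$ reach a uniform good leaf with probability $\beta$, and a uniform bad leaf otherwise. As $\gamma\to1$, the returns converge to the same three values. By the chain rule, $J\to v^*\,\mathrm{kl}(\beta\|\alpha)$.

**(b)** Use Lemma 4 with labels $\{0,1\}$, first label $0$, and reward $R(i,j)=1-j$. Let $Q(0,1)=\lambda$ and $Q(1,0)=\mu$ be rational numbers in $(0,1)$.

Label $0$ can always be reached in one step, so $V^*\equiv1/(1-\gamma)$. For the marginal policy, $W(x)$ depends only on the label, and $W(x,a)=j+\gamma W(j)$, where $j$ is the next label. Put $B=1+\gamma(W(1)-W(0))$. By (1),
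$$W(0)=\gamma W(0)+\lambda B,\qquad W(1)=\gamma W(0)+(1-\mu)B.$$
Hence $B>0$ is the spread, and
$$B=\frac1{1-\gamma(1-\lambda-\mu)},\qquad\rho(\pi_\phi)=\lambda B.$$

If $P$ always moves to label $0$, the demonstrator is optimal and $I=-\log(1-\lambda)$. Then (7) is an equality. The spread is arbitrarily large when $\lambda,\mu$ are small and $\gamma$ is near $1$.

Now fix $t\in(0,1)$, a rational $\epsilon\in(0,1)$ and an integer $\tau>1/t$. Set
$$\lambda=\frac\epsilon\tau,\qquad\mu=\frac{1-\epsilon}\tau,\qquad P(0,1)=t\lambda,\qquad P(1,0)=\frac\mu t.$$
As $\gamma\to1$, we have $B\to\tau$ and $\rho(\pi_\phi)\to\epsilon$. The occupancy of $P$ converges to its stationary law, so
$$\rho_E\to p:=\frac{t^2\epsilon}{t^2\epsilon+1-\epsilon},\qquad I\to(1-p)\,\mathrm{kl}(t\lambda\|\lambda)+p\,\mathrm{kl}(\mu/t\,\|\,\mu).$$
Next let $\tau\to\infty$. Then $BI$ tends to
$$(1-p)\,\epsilon\,\big(t\log t+1-t\big)+p\,(1-\epsilon)\Big(-\frac{\log t}t+1-\frac1t\Big)=(1-p)\,\epsilon\,(1-t)^2,$$
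where we used $p(1-\epsilon)=t^2\epsilon(1-p)$. Finally let $\epsilon\to0$, so that $p\to0$ and $p/\epsilon\to t^2$. A diagonal sequence has the two stated limits.

**(c)** Write $J=\theta\log k+(1-\theta)\log(k+1)$, with an integer $k\ge1$ and $\theta\in[0,1]$. There are $k+1$ actions and two contexts, $m=k$ and $m=k+1$, with probabilities $\theta$ and $1-\theta$.

In context $m$, the first state is uniform over $m$ states that share a concept. In the $i$-th of them, action $i$ earns $1$ and leads to an absorbing state with reward $1$. Every other action earns $0$ and leads to an absorbing state with reward $0$. The absorbing states share a second concept.

The demonstrator plays the correct first action and then always plays action $1$. It is deterministic and optimal, and $I/(1-\gamma)=J$. A concept policy, with or without memory, guesses the first action with probability at most $1/m$. Its return is therefore at most
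$$\frac\theta k+\frac{1-\theta}{k+1}=\Lambda^{-1}(J).\qquad∎$$
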